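# Root-exponential convergence of the augmented Lagrangian method with full Jacobian decomposition and a swept penalty for sums of univariate convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multiple-block convex program with linear equality and sign constraints that has a KKT point. Its objective is a sum of univariate convex functions of fixed linear forms, which covers linear programs, convex network flows and separable resource allocation. We show that the augmented Lagrangian method (ALM) with full Jacobian decomposition converges faster than every polynomial rate when its penalty parameter follows a prescribed sequence of increasing and decreasing geometric sweeps. The iterates converge, and at the end of each sweep the KKT residual is $O(\exp(-c\sqrt t))$, where $t$ counts iterations. The constant $c$ is independent of the univariate functions and of the right-hand side. No strong convexity, smoothness or error bound is assumed, and no averaging, momentum or restart is used. We also prove the iteration bound $O(\chi^2\log^2(1/\varepsilon)+\chi\log^{5/2}(1/\varepsilon))$, where the condition number $\chi$ is polynomially bounded for coordinatewise separable costs and totally unimodular constraints. Logarithmic-quadratic proximal (LQP) regularization is allowed if its weight decreases suitably. Finally, on allocation problems with arbitrarily many resources, the order $\sqrt t$ cannot be improved by any method that linearly combines proximal steps.

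**2020 Mathematics Subject Classification.** 90C25, 90C60, 65K05.

**Keywords.** convex programming, augmented Lagrangian method, Jacobian decomposition, logarithmic-quadratic proximal, variable penalty, convergence rate.

## 1. Introduction

We study the multiple-block convex model
$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathbb R^{n_i}_+,\ i=1,\dots,m\Big\},\tag{1.1}$$
where $A=(A_1,\dots,A_m)\in\mathbb R^{l\times n}$. A basic example is the allocation of $l$ resources among $m\ge2$ activities:
$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mx_i=b,\ \ x_i\in\mathbb R^l_+\Big\},\qquad\text{each }\theta_i\text{ coordinatewise separable}.\tag{1.2}$$

Let $\mathcal L_\beta(x,\lambda)=\theta(x)-\lambda^T(Ax-b)+\frac\beta2\|Ax-b\|^2$ be the augmented Lagrangian. Li and Yuan [14] proposed the parallel scheme
$$\begin{cases}x_i^{k}=\operatorname*{argmin}_{x_i\ge0}\big\{\mathcal L_\beta(x_1^{k-1},\dots,x_i,\dots,x_m^{k-1},\lambda^{k-1})+r_i\,d_\mu(x_i,x_i^{k-1})\big\},\quad i=1,\dots,m,\\ \lambda^{k}=\lambda^{k-1}-\gamma\beta(Ax^{k}-b).\end{cases}\tag{1.3}$$
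Here
$$d_\mu(y',y)=\tfrac12\|y'-y\|^2+\mu\sum_h\Big(y_h^2\log\frac{y_h}{y'_h}+y_hy'_h-y_h^2\Big)$$
is the LQP term of [2]. For $\mu>0$ it makes the sign constraints inactive. For $\mu=0$, (1.3) is a proximal Jacobian ALM of the kind studied in [9, 10].

The known rates for such schemes are of two kinds. The first kind needs little from the objective, but is polynomial. It includes the ergodic $O(1/t)$ rate and the $o(1/t)$ rate for the squared step in [9, 14]. See [5, 7] for examples of slow convergence of related methods. Accelerated variants attain a nonergodic $O(1/t)$ rate [18], which is optimal when the matrix may depend on $t$ [15]. The second kind is linear, but needs strong convexity, an error bound or polyhedrality, and its constants depend on the objective [1, 8, 13, 21]. In [14] it requires strongly convex smooth costs and an interior solution.

We ask how fast (1.3) can be made, uniformly over the costs, through the choice of its parameters alone. For linear equations with commuting positive definite operators, cycling the parameter of the alternating direction implicit (ADI) method through a geometric sequence gives a dramatic acceleration [16, 20]. That theory depends on simultaneous diagonalization. For convex programs, the standard theory of variable penalties instead requires summable changes [11].

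Our first purpose is to prove an acceleration of ADI type when $\theta$ is a sum of arbitrary univariate convex functions of fixed linear forms. We take $\gamma=1$, keep $r_i/\beta$ fixed, and let $\mu$ be zero or decrease. The penalty makes alternate upward and downward sweeps of growing range. If a KKT point exists, the iterates converge. At the end of a sweep, the KKT residual is at most $\varepsilon$ times the initial distance to the solution set after

- $O(\chi^2\log^2(1/\varepsilon)+\chi\log^{5/2}(1/\varepsilon))$ iterations, for a schedule that uses the condition number $\chi$ of Section 2.1;
- $O(K\log^2(1/\varepsilon))$ iterations, for a schedule that uses a non-explicit constant $K$;
- $O((\chi^4+\log(1/\varepsilon))^3)$ iterations, for one penalty sequence that uses no problem data.

Neither $\chi$ nor $K$ depends on $b$ or on the univariate functions. Our second purpose is to show that the order $\log^2(1/\varepsilon)$ is optimal on (1.2) for a broad class of splitting methods.

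The closest complexity results concern different algorithms. Hochbaum and Shanthikumar [12] reduce separable convex programs to a sequence of linear programs by proximity and scaling. Cole, Hertrich, Tao and Végh [6] give a first-order method for linear programs whose complexity is polynomial in a circuit imbalance measure and cubic in the logarithm of the accuracy. It combines a restarted fast gradient method with binary search, cost rounding and variable fixing. To our knowledge, no superpolynomial rate uniform over nonlinear costs was known for an ALM-based splitting method.

We borrow conformal decompositions and proximity from [12, 17], and the use of separate primal and dual gaps from [13]. The bounded variation of products of paracontractions is known [19]. The lower bound uses the classical link between ADI and low-rank approximation; see [3].

Section 2 collects the tools, and Section 3 states the algorithm. Section 4 proves the main estimate, from which Section 5 derives the rates. Section 6 proves the lower bound, and Section 7 concludes.

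## 2. Preliminaries

### 2.1. Assumptions and a Condition Number

Let $g$ be the sum of $\theta$ and the indicator function of $\mathbb R^n_+$.

**Assumption 1.** We have $g(x)=\sum_{h=1}^M\varphi_h(c_h^Tx)$, where each $c_h$ is supported in one block. The vectors $c_1,\dots,c_n$ are the coordinate vectors, and $\varphi_1,\dots,\varphi_n$ are closed, proper and convex. Any further $\varphi_h$ are finite and convex.

Let $C$ be the matrix with rows $c_h^T$. Then $\partial g(x)=\{C^T\omega:\omega_h\in\partial\varphi_h(c_h^Tx)\}$. For $w=(x,\lambda)$, define the maximal monotone KKT mapping
$$T(w)=(\partial g(x)-A^T\lambda,\ Ax-b).$$

**Assumption 2.** The set $\Omega^*=T^{-1}(0)$ is nonempty.

Fix numbers $\rho_i>(m-1)\|A_i\|^2$ and put
$$Q=\operatorname{diag}(\rho_iI+A_i^TA_i)_{i=1}^m-A^TA,\qquad H_\beta=\operatorname{diag}(\beta Q,\beta^{-1}I),\qquad H=H_1.$$
Since $\|Ax\|^2\le m\sum_i\|A_ix_i\|^2$, we have $Q\succ0$. We measure accuracy by
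$$\operatorname{Res}(w)=\inf\{\|w-w'\|_H+\|v\|_{H^{-1}}:v\in T(w')\}.$$
Unlike the distance from $0$ to $T(w)$, this quantity is also meaningful for interior iterates approaching the boundary.

**Lemma 2.1.** *There is $\chi\ge1$, depending only on $A,C,Q$, such that every $x\in\mathbb R^n$ admits $u$ with*
$$Au=Ax,\qquad c_h^Tu\text{ between }0\text{ and }c_h^Tx\text{ for all }h,\qquad\|u\|_Q\le\chi\|Ax\|.\tag{2.1}$$

*Proof.* Minimize $\|Cu\|_1$ subject to the first two conditions. Consider the closed cone of vectors $y$ such that each $c_h^Ty$ is zero or has the sign of $c_h^Tu$. It contains $u$. It contains no nonzero $y\in\ker A$, since otherwise $u-\epsilon y$ would be better for small $\epsilon>0$. By compactness, $\|y\|_Q/\|Ay\|$ is bounded on this cone. Only finitely many such cones exist. ∎

We fix such a $\chi$. Two cases with $M=n$ are worth recording.

- For (1.2), the entries of $u$ belonging to one resource have a common sign, so $\|u\|\le\|Au\|$. With $\rho_i=m$ we may take $\chi=\sqrt{m+1}$.
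- If $A$ is totally unimodular and no nonzero kernel vector conforms in sign to $u$, then $\|u\|\le l\|Au\|$ by [6, Lemma 3.3]. We may therefore take $\chi=\max\{1,l\|Q\|^{1/2}\}$.

In the rest of this section and in the proofs of Section 4, we use the variable $Q^{1/2}x$ and transform $A$ and $C$ accordingly. Thus $Q=I$ and $H=I$ there.

### 2.2. A Proximity Property

We call $z=(x,\lambda,p,q)$ a *graph point* if $(p,q)\in T(x,\lambda)$. By Assumption 1, the difference of two graph points satisfies, for some $\omega$,
$$\delta p=C^T\omega-A^T\delta\lambda,\qquad\delta q=A\,\delta x,\qquad\omega_h\,c_h^T\delta x\ge0\quad\text{for all }h.\tag{2.2}$$

**Lemma 2.2.** *For any graph points $(x,\lambda,p,q)$ and $(x',\lambda',p',q')$, there is a graph point $(\bar x,\bar\lambda,p,q')$ with*
$$\|\bar x-x\|\le\chi\|q-q'\|,\qquad\|\bar\lambda-\lambda'\|\le\chi\|p-p'\|.$$

*Proof.* Given (2.2), choose $u$ for $\delta x$ as in (2.1). Then
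$$\langle\delta x-u,\delta p\rangle=\langle C(\delta x-u),\omega\rangle\ge0,\qquad\langle\delta\lambda,\delta q\rangle=\langle Cu,\omega\rangle-\langle u,\delta p\rangle\ge-\langle u,\delta p\rangle.$$
Consequently,
$$\min\{\langle\delta x,\delta p\rangle,\langle\delta\lambda,\delta q\rangle\}\ge-\chi\|\delta p\|\|\delta q\|.\tag{2.3}$$
By maximal monotonicity, for each $\epsilon>0$ there is $(x_\epsilon,\lambda_\epsilon)$ with
$$\big(p-\epsilon(x_\epsilon-x),\ q'-\epsilon(\lambda_\epsilon-\lambda')\big)\in T(x_\epsilon,\lambda_\epsilon).$$
Comparing this point with each of the given points in (2.3) yields
$$\|x_\epsilon-x\|\le\chi(\|q-q'\|+\epsilon\|\lambda_\epsilon-\lambda'\|),\qquad\|\lambda_\epsilon-\lambda'\|\le\chi(\|p-p'\|+\epsilon\|x_\epsilon-x\|).$$
These points stay bounded as $\epsilon\to0$. Since the graph is closed, any cluster point has the required properties. ∎

### 2.3. Two Gap Functions

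Let $\psi(p,q)=\inf\{g(y)-p^Ty:Ay-b=q\}$. At a graph point, $x$ minimizes $g(y)-p^Ty-\lambda^TAy$. Hence $\psi(p,q)=g(x)-p^Tx$, and for all $p',q'$,
$$\psi(p,q')\ge\psi(p,q)+\langle\lambda,q'-q\rangle,\qquad\psi(p',q)\le\psi(p,q)-\langle x,p'-p\rangle.\tag{2.4}$$
Given a reference graph point $z^\circ$, define on graph points
$$D(z)=\psi(p,q^\circ)-\psi(p,q)+\langle\lambda,q-q^\circ\rangle,\qquad P(z)=\psi(p,q)-\psi(p^\circ,q)+\langle x,p-p^\circ\rangle.$$
All terms are finite by Lemma 2.2.

**Lemma 2.3.** *For graph points $z,z'$, with $\delta z=z'-z$, we have*
$$0\le D(z)\le\langle\lambda-\lambda^\circ,q-q^\circ\rangle+\chi\|p-p^\circ\|\|q-q^\circ\|,\tag{2.5}$$
$$D(z')-D(z)\le\chi\|q-q^\circ\|\|\delta p\|+\langle\delta x,\delta p\rangle+\langle\delta\lambda,q'-q^\circ\rangle,\tag{2.6}$$
$$0\le P(z)\le\langle x-x^\circ,p-p^\circ\rangle+\chi\|p-p^\circ\|\|q-q^\circ\|,\tag{2.7}$$
$$P(z')-P(z)\le\chi\|p-p^\circ\|\|\delta q\|+\langle\delta\lambda,\delta q\rangle+\langle\delta x,p'-p^\circ\rangle.\tag{2.8}$$

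*Proof.* Apply Lemma 2.2 to $z$ and $z^\circ$ to obtain $(\bar x,\bar\lambda,p,q^\circ)$. By (2.4), $0\le D(z)\le\langle\lambda-\bar\lambda,q-q^\circ\rangle$, which gives (2.5). Also by (2.4),
$$\psi(p',q^\circ)-\psi(p,q^\circ)\le-\langle\bar x,\delta p\rangle,$$
$$\psi(p,q)\le\psi(p,q')-\langle\lambda,\delta q\rangle\le\psi(p',q')+\langle x',\delta p\rangle-\langle\lambda,\delta q\rangle.$$
Therefore $D(z')-D(z)\le\langle x'-\bar x,\delta p\rangle+\langle\delta\lambda,q'-q^\circ\rangle$, which gives (2.6). Exchanging $(x,p,\psi)$ with $(\lambda,q,-\psi)$ preserves (2.4) and Lemma 2.2, and proves the other two inequalities. ∎

### 2.4. A Bound on Total Variation

This subsection is needed only to remove the term $\log^{5/2}(1/\varepsilon)$. Its first lemma is a special case of known results on paracontractions [19]. We include a proof.

**Lemma 2.4.** *Let $\mathcal S$ be a finite set of matrices $(I+O)/2$ with $O$ orthogonal. There is $\kappa$ such that $\sum_k\|y_k-y_{k-1}\|\le\kappa\|y_0\|$ whenever $y_k=S_ky_{k-1}$ with $S_k\in\mathcal S$.*

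*Proof.* Each $S\in\mathcal S$ satisfies $\|Sy\|^2+\|y-Sy\|^2=\|y\|^2$. It also preserves $F^\perp$, where $F$ is the common fixed space. We use induction on $|\mathcal S|$, proving in addition that products containing every member of $\mathcal S$ contract $F^\perp$ by a uniform factor less than one. The empty set is trivial.

The shortest initial part of such a product that contains every member has the form $S\Pi$, where $\Pi$ contains exactly the members of $\mathcal S\setminus\{S\}$. Let $F'$ and $\tau'<1$ be the fixed space and contraction factor for this smaller set. Write a unit vector $y\in F^\perp$ as $y'+y''$, with $y'\in F'\cap F^\perp$ and $y''\perp F'$. The restriction of $S$ to $F'\cap F^\perp$ has norm $\tau<1$.

If $\|y''\|\le(1-\tau)/2$, then $\|S\Pi y\|\le(1+\tau)/2$. Otherwise $\|\Pi y\|^2\le1-(1-\tau'^2)(1-\tau)^2/4$. This proves uniform contraction.

Now cut any sequence into shortest consecutive segments containing every member, with possibly one incomplete last segment. By induction, the variation in each segment is at most a constant times the norm of its initial $F^\perp$-component. These norms decrease geometrically. ∎

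From differences of graph points and numbers $\beta>0$, form three sets of pairs:

- $\Gamma_0$ consists of the positive multiples of $((\beta\delta x,\delta\lambda),(\delta p,\beta\delta q))$;
- $\Gamma_1$ consists of the pairs $(\delta\lambda,\beta\delta q)$ with $\delta p=0$;
- $\Gamma_2$ consists of the pairs $(\delta x,\delta p/\beta)$ with $\delta q=0$.

The convex hull argument below is in the spirit of [4].

**Lemma 2.5.** *There is $\kappa\ge1$, depending only on $A,C,Q$, such that every sequence $(y_k,d_k)_{k=1}^L$ in one of these sets satisfies, with $y_0=0$,*
$$\sum_{k=1}^L\|d_k\|\le\kappa\sum_{k=1}^L\|y_k+d_k-y_{k-1}\|.\tag{2.9}$$

*Proof.* Consider the following three linear spaces of quadruples $(y,d,a,\omega)$:
$$\{((x,\lambda),(C^T\omega-A^T\lambda,Ax),Cx,\omega)\},$$
$$\{(\lambda,Ax,Cx,\omega):C^T\omega=A^T\lambda\},\qquad\{(x,C^T\omega-A^T\lambda,Cx,\omega):Ax=0\}.$$
On each of them $y^Td=a^T\omega$. By (2.2), every pair in $\Gamma_0,\Gamma_1,\Gamma_2$ extends to a quadruple in the corresponding space with $a_h\omega_h\ge0$ for all $h$.

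Fix one space. The map $(y+d,a-\omega)\mapsto(y-d,a+\omega)$ is a well-defined linear isometry between subspaces. Extend it to an orthogonal matrix $O$, with blocks $O_{11},O_{12},O_{21},O_{22}$. The sign condition gives $a-\omega=\Delta(a+\omega)$ for a diagonal matrix $\Delta$ with entries in $[-1,1]$.

For any such $\Delta$ and any $\eta$, the equation
$$(\eta',\alpha)=O(\eta,\Delta\alpha)$$
has a solution $(\eta',\alpha)$. Indeed, if $\zeta$ is orthogonal to the range of $I-O_{22}\Delta$, then $\zeta=\Delta O_{22}^T\zeta$. Orthogonality of $O$ then forces $O_{21}^T\zeta=0$. Every solution has $\|\eta'\|\le\|\eta\|$. Thus $\eta'=O_\Delta\eta$ for a unique matrix $O_\Delta$ of norm at most one. This matrix is orthogonal if all diagonal entries of $\Delta$ are $\pm1$.

We claim that $O_\Delta$ always lies in the convex hull of these $2^M$ orthogonal matrices. Fix all entries except $\Delta_{hh}$. Eliminating the other $M-1$ components of $\alpha$ as above gives a matrix $\begin{pmatrix}E&f\\e^T&c\end{pmatrix}$ of norm at most one, with $c$ a scalar. If $|c|=1$, then $e=f=0$ and $O_\Delta=E$. Otherwise
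$$O_\Delta=E+\frac{\Delta_{hh}}{1-c\Delta_{hh}}fe^T,$$
whose scalar coefficient is monotone in $\Delta_{hh}$. In both cases $O_\Delta$ lies between its values at $\Delta_{hh}=\pm1$. Repeating this for each $h$ proves the claim.

Hence $y=S(y+d)$, with $S$ in the convex hull of a fixed set $\mathcal S$ as in Lemma 2.4. Let $|\eta|$ be the supremum of the variations of the $\mathcal S$-trajectories starting at $\eta$. This is a seminorm, and $|\eta|\le\kappa\|\eta\|$. The inequality $|S\eta|+\|\eta-S\eta\|\le|\eta|$ holds on $\mathcal S$ and, by convexity, on its convex hull. Therefore
$$|y_k|+\|d_k\|\le|y_k+d_k|\le|y_{k-1}|+\kappa\|y_k+d_k-y_{k-1}\|.$$
Summation gives (2.9). ∎

We put $K=\kappa^2\chi^2$.

## 3. The ALM with Full Jacobian Decomposition and a Swept Penalty

Let $s\ge2$ be a sufficiently large absolute constant, fixed in Section 4. Let $N_2,N_3,\dots$ be positive integers with $N_j\le N_{j+1}\le2N_j$. Sweep $j$ has $L_j$ iterations and ends at iteration $t_j$, where
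$$L_1=1,\qquad L_j=jN_j\quad(j\ge2),\qquad t_j=L_1+\dots+L_j.$$
Set $\beta_1=s$. For $j\ge2$ and $1\le k\le L_j$, set
$$\beta_{t_{j-1}+k}=\begin{cases}s^{-1}\,2^{-j+k/N_j}&\text{if }j\text{ is even},\\ s\,2^{\,j-k/N_j}&\text{if }j\text{ is odd}.\end{cases}\tag{3.1}$$
Finally, put $\vartheta=\lambda_{\max}(Q+A^TA)/\lambda_{\min}(Q)$ in the original variables.

**Algorithm 1.**

**Step 0.** Choose $w^0=(x^0,\lambda^0)$ and set $k=1$. Select one of the following versions.

- *Quadratic version:* $\mu_k=0$ for all $k$.
- *LQP version:* $0<\mu_k\le1/(4\vartheta L_j^2)$ in sweep $j$. Here we require $x^0>0$ and $\operatorname{dom}\theta\cap\mathbb R^n_{++}\ne\emptyset$.

**Step 1.** Compute $x_1^k,\dots,x_m^k$ in parallel from (1.3), with $\beta=\beta_k$, $r_i=\beta_k\rho_i$ and $\mu=\mu_k$.

**Step 2.** Set $\lambda^k=\lambda^{k-1}-\beta_k(Ax^k-b)$.

**Step 3.** If $k$ ends a sweep, report $w^k$. Increase $k$ and return to Step 1.

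**Remark 3.1.** A very small penalty lets $x$ cross nearly flat regions, but it can destroy feasibility. Lemma 4.1 shows that a gradual return restores feasibility while keeping the gain in stationarity. The next sweep does the same with the primal and dual roles exchanged.

Let $\tilde w^k=(\tilde x^k,\tilde\lambda^k)$ be the result of iteration $k$ performed from $w^{k-1}$ with $\mu=0$. Its optimality conditions give $v^k=(p^k,q^k)\in T(\tilde w^k)$, where
$$p^k=\beta_kQ(x^{k-1}-\tilde x^k),\qquad q^k=(\lambda^{k-1}-\tilde\lambda^k)/\beta_k.\tag{3.2}$$
Write $e^k=w^k-\tilde w^k$. In the quadratic version, $e^k=0$.

**Lemma 3.2.** *In sweep $j$ we have*
$$\|e^k\|_{H_{\beta_k}}\le\nu_k\|\tilde w^k-w^{k-1}\|_{H_{\beta_k}},\qquad\nu_k:=1/L_j.\tag{3.3}$$

*Proof.* Consider one block in the LQP version. Put $y=x_i^{k-1}$, $y'=x_i^k$ and $\tilde y=\tilde x_i^k$. With componentwise operations, the additional LQP gradient at $y'$ is $r_i\mu_k\eta$, where $\eta=(y'-y)-(y'-y)^2/y'$. The quadratic subproblem is $r_i$-strongly convex and $\tilde y\ge0$, so
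$$\|y'-\tilde y\|^2\le\mu_k\langle\eta,\tilde y-y'\rangle\le\mu_k\langle y'-y,\tilde y-y\rangle.$$
Since $\mu_k\le1$, this implies $\|y'-\tilde y\|\le2\sqrt{\mu_k}\|\tilde y-y\|$. Moreover, $e^k_\lambda=-\beta_kAe^k_x$. Hence
$$\|e^k\|^2_{H_{\beta_k}}=\beta_k\|e^k_x\|^2_{Q+A^TA}\le4\vartheta\mu_k\beta_k\|\tilde x^k-x^{k-1}\|_Q^2.\qquad∎$$

**Remark 3.3.** The analysis uses the algorithm only through (3.1)–(3.3). It therefore covers every inexact implementation satisfying (3.3). In the quadratic version, the sign constraints may also be omitted from the model.

## 4. Convergence

The required condition on the schedule is
$$N_j\ge s^4\min\{\chi^2+\chi\sqrt j,\ K\}.\tag{4.1}$$
It implies $N_j\ge s^4\chi^2$. We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$ **independent of $s$**.

Fix $w^*\in\Omega^*$, and let $P^*,D^*$ be the gap functions with reference point $(w^*,0,0)$. Put $z^k=(\tilde w^k,v^k)$. For $j\ge2$, with $(p,q)=v^{t_{j-1}}$, define
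$$U_j=\begin{cases}\|(p,sq)\|&j\text{ even},\\ \|(sp,q)\|&j\text{ odd},\end{cases}\qquad a_j=s2^jU_j,$$
$$G_j=\sum_{k\text{ in sweep }j}\big(P^*(z^k)/\beta_k+\beta_kD^*(z^k)\big).$$
Our aim is to show that $a_j$ is bounded.

### 4.1. The Effect of One Sweep

**Lemma 4.1.** *Suppose that Assumptions 1 and 2 hold and that $s$ exceeds a sufficiently large absolute constant. If sweep $j\ge2$ satisfies (4.1), then*
$$a_{j+1}^2\lesssim\frac{a_j^2}{s^2}+\frac{s^2G_j}{N_j^2},\tag{4.2}$$
$$\sum_{k\text{ in sweep }j}\|v^k\|^2\lesssim N_ja_j^2,\qquad\sum_{k\text{ in sweep }j}\|e^k\|\lesssim\frac{a_j}j.\tag{4.3}$$

*Proof.* The exchange $(x,p,\beta,P)\leftrightarrow(\lambda,q,1/\beta,D)$ preserves monotonicity, (3.2), (3.3) and Lemmas 2.2, 2.3 and 2.5. It turns a downward sweep into an upward one. It thus suffices to treat an upward sweep.

Write $N=N_j$, $L=jN$, $U=U_j$ and $\alpha=2^{-j}/s$. Number the graph points of the sweep as $z_k=(x_k,\lambda_k,p_k,q_k)$, $1\le k\le L$, and let $z_0$ be the last one of the preceding sweep. With the same local numbering,
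$$\beta_0=s,\qquad\beta_k=\alpha2^{k/N}\quad(k\ge1),\qquad\beta_L=1/s.$$
Unmarked sums run over $1\le k\le L$, and $\delta z_k=z_k-z_{k-1}$. Put
$$\xi_k=\beta_kq_k,\qquad u_k=(p_k,\xi_k),\qquad\hat u_k=(p_{k-1},\beta_kq_{k-1}),\qquad d_k=u_k-\hat u_k.$$
Then $\|u_0\|=U$. By (3.2) and (3.3),
$$(\beta_k\delta x_k,\delta\lambda_k)=-u_k+f_k,\qquad\|f_k\|\le2\nu_{k-1}\|u_{k-1}\|,\tag{4.4}$$
where $f_k=(f_k^x,f_k^\lambda)$ is the scaled error of the preceding iteration. Here we used $\beta_k\le2\beta_{k-1}$. Note that $\nu_k\le1$ and $\sum\nu_{k-1}\le2$.

*Step 1: growth of the residual.* Monotonicity gives $\langle-u_k+f_k,d_k\rangle\ge0$. Hence
$$\|u_k\|^2+\tfrac12\|d_k\|^2\le\|\hat u_k\|^2+8\nu_{k-1}^2\|u_{k-1}\|^2.$$
We have $\|\hat u_1\|\le U$, and $\|\hat u_k\|^2\le\|u_{k-1}\|^2+3\|\xi_{k-1}\|^2/N$ for $k\ge2$. Define
$$V^2=\max_{0\le k\le L}\|u_k\|^2+\sum\|d_k\|^2,\qquad Y^2=\frac1N\sum\|\xi_k\|^2.$$
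Since $\prod(1+8\nu_{k-1}^2)\lesssim1$, iteration of the preceding inequality gives
$$V^2\lesssim U^2+Y^2,\qquad\|u_L\|^2\lesssim\|u_k\|^2+Y^2\quad(1\le k\le L).\tag{4.5}$$
Also $U\le V$ and $\sum\|f_k\|\le4V$.

*Step 2: the multiplier steps.* Put
$$\zeta_k=\beta_k(q_k-q_0),\qquad Z^2=\frac1N\sum\|\zeta_k\|^2,\qquad\Lambda=\sum\|\zeta_k\|.$$
Since $\|q_0\|\le U/s$, we have $\|\zeta_k\|\le2V$. Summing geometric series gives
$$\sum_{h=1}^k\beta_h\le2N\beta_k,\qquad\sum\|\beta_kq_0\|^2\lesssim\frac{NU^2}{s^4},\qquad Y\lesssim Z+\frac U{s^2}.\tag{4.6}$$

Let $D_k$ be the dual gap of $z_k$ **with reference point $z_0$**. Then $D_0=0$, and (2.6) and (4.4) give
$$\beta_k(D_k-D_{k-1})\le2\chi\|\zeta_{k-1}\|\|d_k\|+\langle-p_k+f_k^x,\delta p_k\rangle+\langle-\zeta_k-\beta_kq_0+f_k^\lambda,\zeta_k\rangle.$$
We sum this inequality. On the right, $-\langle p_k,\delta p_k\rangle\le\frac12(\|p_{k-1}\|^2-\|p_k\|^2)$. On the left, summation by parts and $D_k\ge0$ give the lower bound $-N^{-1}\sum\beta_kD_k$. By Cauchy–Schwarz,
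$$NZ^2\lesssim\chi\sqrt N\,ZV+V^2+\frac{NZU}{s^2}+\frac1N\sum\beta_kD_k.\tag{4.7}$$

Next, (2.5) gives $\beta_kD_k\le\langle\lambda_k-\lambda_0,\zeta_k\rangle+2\chi V\|\zeta_k\|$. We also have
$$\lambda_k-\lambda_0=\sum_{h=1}^k(-\zeta_h-\beta_hq_0+f_h^\lambda),\qquad\sum_k\sum_{h=1}^k\langle\zeta_h,\zeta_k\rangle\ge0.$$
Together with (4.6), these imply
$$\frac1N\sum\beta_kD_k\lesssim\frac{NZU}{s^2}+\frac{\chi V\Lambda}N.$$
Insert this in (4.7), and use Young's inequality and $N\ge s^4\chi^2$. We obtain
$$Z^2\lesssim\frac{V^2}{s^4}+\frac{\chi V\Lambda}{N^2}.\tag{4.8}$$

*Step 3: the bound on $\Lambda$.* Suppose first that $N\ge s^4(\chi^2+\chi\sqrt j)$. By Cauchy–Schwarz, $\Lambda\le N\sqrt j\,Z$. The last term of (4.8) is then at most $VZ/s^4$.

Suppose instead that $N\ge s^4\kappa^2\chi^2$. The pairs $(-u_k+f_k,d_k)$ belong to $\Gamma_0$, and $\|\hat u_k-u_{k-1}\|\le\|\xi_{k-1}\|/N$ for $k\ge2$. Lemma 2.5 and (4.6) give
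$$\sum\|d_k\|\lesssim\kappa\Big(V+\frac1N\sum\|\xi_k\|\Big)\lesssim\kappa\Big(V+\frac\Lambda N\Big).$$
Starting from $z_0$, use Lemma 2.2 recursively to choose graph points $(\bar x_k,\bar\lambda_k,p_k,q_0)$ with $\|\bar\lambda_k-\bar\lambda_{k-1}\|\le\chi\|\delta p_k\|$. For $y_k=\lambda_k-\bar\lambda_k$, we have $y_0=0$, $(y_k,\zeta_k)\in\Gamma_1$, and
$$y_k+\zeta_k-y_{k-1}=-\beta_kq_0+f_k^\lambda-(\bar\lambda_k-\bar\lambda_{k-1}).$$
A second application of Lemma 2.5 yields
$$\Lambda\lesssim\kappa\Big(NV+\chi\sum\|d_k\|\Big)\lesssim\kappa NV+\frac\Lambda{s^4}.$$
For large $s$ we conclude that $\Lambda\lesssim\kappa NV$. The last term of (4.8) is then $\lesssim V^2/s^4$.

In both cases, $Z\lesssim V/s^2$. By (4.5) and (4.6), $V^2\lesssim U^2+V^2/s^4$. For large $s$ it follows that
$$V\lesssim U,\qquad Y\lesssim U/s^2.\tag{4.9}$$

*Step 4: the primal steps.* Put $P_k=P^*(z_k)$. There is $k_0\in\{1,\dots,N\}$ with $P_{k_0}\le2\alpha G_j/N$. By (2.8) and (4.4),
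$$\frac{\|p_k\|^2}{\beta_k}\le P_{k-1}-P_k+\frac{(\chi\|p_{k-1}\|+\|\xi_k\|+\|f_k\|)\|d_k\|+\|f_k\|\|p_k\|}{\beta_k}.$$
Sum over $k_0<k\le2N$, where $\alpha\le\beta_k\le4\alpha$. With $W^2=\sum_{k_0<k\le2N}\|p_k\|^2$, we get
$$W^2\lesssim\frac{\alpha^2G_j}N+\chi(W+V)V+\sqrt N\,YV+V^2.$$
Thus $W^2\lesssim\alpha^2G_j/N+\chi^2V^2+NY^2$. Averaging the second inequality in (4.5) over $N<k\le2N$ and using (4.9), we obtain
$$\|u_L\|^2\lesssim\frac{W^2}N+Y^2\lesssim\frac{\alpha^2G_j}{N^2}+\frac{U^2}{s^4}.$$
Since $a_j=U/\alpha$ and $a_{j+1}=2s\|u_L\|/\alpha$, this is (4.2).

Finally, $\beta_k\le1$ throughout the sweep. The residual and the error of its $k$-th iteration therefore have norms at most $V/\beta_k$ and $V/(L\beta_k)$, respectively. The estimates $\sum\beta_k^{-2}\lesssim N/\alpha^2$ and $\sum\beta_k^{-1}\lesssim N/\alpha$ give (4.3). ∎

### 4.2. Global Convergence

The usual contraction inequality holds in the norm of $H_{\beta_k}$, which changes without bound here. We replace it by an inequality in a fixed norm.

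**Lemma 4.2.** *Under Assumptions 1 and 2, for every $k\ge1$,*
$$\|\tilde w^k-w^*\|_H^2+2\big(P^*(z^k)/\beta_k+\beta_kD^*(z^k)\big)\le\|w^{k-1}-w^*\|_H^2+\chi^2\|v^k\|_{H^{-1}}^2.\tag{4.10}$$

*Proof.* Since $x^{k-1}=\tilde x^k+p^k/\beta_k$, inequality (2.7) gives
$$\begin{aligned}\|x^{k-1}-x^*\|^2-\|\tilde x^k-x^*\|^2&\ge\frac{2P^*(z^k)}{\beta_k}-\frac{2\chi\|p^k\|\|q^k\|}{\beta_k}+\frac{\|p^k\|^2}{\beta_k^2}\\&\ge\frac{2P^*(z^k)}{\beta_k}-\chi^2\|q^k\|^2.\end{aligned}$$
Add the corresponding inequality for $\lambda$, which follows from (2.5). ∎

We can now prove the main result.

**Theorem 4.3.** *There are absolute constants $s$ and $c_0$ with the following property. Let Assumptions 1 and 2 hold, and let (4.1) hold for all $j\ge j_0$, where $j_0\ge2$. Then the sequence generated by Algorithm 1 converges to a point of $\Omega^*$.*

*Moreover, let $w^*\in\Omega^*$ and $\bar R=c_0^{\,j_0^2}\|w^0-w^*\|_H$. At every iteration $k=t_j$ with $j\ge j_0$,*
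$$\operatorname{Res}(w^k)\le\|w^k-\tilde w^k\|_H+\|v^k\|_{H^{-1}}\le2^{-j}\bar R,\tag{4.11}$$
$$|\theta(\tilde x^k)-\theta(x^*)|\le2^{-j}\bar R\,\big(\chi\sqrt{N_{j_0}}\,\bar R+\|\lambda^*\|\big).\tag{4.12}$$

*Proof.* Fix $J\ge j_0$, and put
$$k_0=t_{j_0-1},\qquad R_0=\|w^{k_0}-w^*\|,\qquad B=\sum_{j=j_0}^JN_ja_j^2.$$
By (4.3), Cauchy–Schwarz and $\sum j^{-2}<\infty$,
$$\sum_{k_0<k\le t_J}\|v^k\|^2\lesssim B,\qquad\sum_{k_0<k\le t_J}\|e^k\|\lesssim\sqrt B.\tag{4.13}$$
Let $\varrho$ be the largest distance from $w^*$ to $w^k$ or $\tilde w^k$ in this range. Then $\|w^k-w^*\|^2\le\|\tilde w^k-w^*\|^2+2\varrho\|e^k\|$. Taking partial sums of (4.10) gives
$$\varrho^2+\sum_{j=j_0}^JG_j\lesssim R_0^2+\chi^2B+\varrho\sqrt B.$$
By Young's inequality,
$$\varrho^2+\sum_{j=j_0}^JG_j\lesssim R_0^2+\chi^2B.\tag{4.14}$$

On the other hand, (4.2), $N_{j+1}\le2N_j$ and $N_j\ge s^4\chi^2$ imply
$$N_{j+1}a_{j+1}^2\lesssim s^{-2}\big(N_ja_j^2+G_j/\chi^2\big).$$
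Summing over $j_0\le j<J$ and using (4.14), we find
$$B-N_{j_0}a_{j_0}^2\lesssim s^{-2}(B+R_0^2).$$
We now fix the absolute constant $s$ so large that Lemma 4.1 applies and the last inequality gives
$$B\le2N_{j_0}a_{j_0}^2+R_0^2.\tag{4.15}$$
This bound is independent of $J$.

It remains to bound $R_0$ and $a_{j_0}$. By monotonicity and (3.2), both $\tilde w^k-w^*$ and $\tilde w^k-w^{k-1}$ have $H_{\beta_k}$-norm at most $\|w^{k-1}-w^*\|_{H_{\beta_k}}$. By (3.3), iteration $k$ increases the distance to $w^*$ in this norm by a factor of at most $1+\nu_k$. Replacing $\beta$ by $\beta'$ changes the norm by a factor of at most $\exp(\frac12|\log(\beta'/\beta)|)$. Up to iteration $k_0$, we have $\sum\nu_k\le j_0$, and the total variation of $\log\beta_k$ is $O(j_0^2)$. Hence
$$R_0+a_{j_0}\le\exp(O(j_0^2))\,\|w^0-w^*\|.$$

Since $N_j$ is nondecreasing, (4.15) gives a bound of the same form for every $a_j$ with $j\ge j_0$. At $k=t_j$, both $\|v^k\|$ and $\|e^k\|$ are at most $U_{j+1}=2^{-j-1}a_{j+1}/s$. This proves (4.11) for a suitable $c_0$.

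By convexity,
$$\langle\lambda^*,q^k\rangle\le\theta(\tilde x^k)-\theta(x^*)\le\langle v^k,\tilde w^k-w^*\rangle+\langle\lambda^*,q^k\rangle.$$
Together with (4.14) and (4.15), this proves (4.12), after enlarging $c_0$ if necessary.

Finally, the iterates are bounded, and (4.13) shows that $\sum\|v^k\|^2$ and $\sum\|e^k\|$ are finite. Every cluster point therefore belongs to $\Omega^*$. By (4.10), $\|w^k-w^*\|^2$ is nonincreasing up to summable terms for every $w^*\in\Omega^*$, so it converges. Taking $w^*$ to be a cluster point proves convergence of the whole sequence. ∎

## 5. Convergence Rate

In this section Assumptions 1 and 2 hold, $R$ is the $H$-distance from $w^0$ to $\Omega^*$, and $0<\varepsilon\le1/2$. All constants hidden by $O(\cdot)$ are absolute.

### 5.1. A Bound Polynomial in the Condition Number

**Theorem 5.1.** *With $N_j=\lceil s^4(\chi^2+\chi\sqrt j)\rceil$, Algorithm 1 reports an iterate with $\operatorname{Res}(w^t)\le\varepsilon R$ after*
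$$t=O\big(\chi^2\log^2(1/\varepsilon)+\chi\log^{5/2}(1/\varepsilon)\big)$$
*iterations.*

*Proof.* Apply Theorem 4.3 with $j_0=2$. It suffices to perform $J=O(\log(1/\varepsilon))$ sweeps, and $t_J=O(\chi^2J^2+\chi J^{5/2})$. ∎

For (1.2) with $\rho_i=m$, the bound is $O(m\log^2(1/\varepsilon)+\sqrt m\log^{5/2}(1/\varepsilon))$. For coordinatewise separable costs, totally unimodular $A$ and $\rho_i=1+m\|A_i\|^2$, it is polynomial in $l$, $n$ and $\log(1/\varepsilon)$.

### 5.2. A Root-Exponential Rate

**Theorem 5.2.** *With $N_j\equiv N\ge s^4K$, the iterates reported at $t=t_j$, $j\ge2$, satisfy*
$$\operatorname{Res}(w^t)\le c_0^4\,R\,2^{-\sqrt{t/N}}.$$
*For (1.2) with $\rho_i=m$, a bound $O(R\,2^{-\sqrt{t/N}})$ holds with $N$ depending only on $m$.*

*Proof.* Use Theorem 4.3 with $j_0=2$, and note that $t_j\le Nj^2$. For (1.2), the problem and the algorithm split into $l$ single-resource instances with the same matrices. Apply (4.11) to each instance and add the squares. ∎

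### 5.3. Penalty Sequences Independent of the Problem

**Theorem 5.3.**

1. *With $N_j=j$, Algorithm 1 reports an iterate with $\operatorname{Res}(w^t)\le\varepsilon R$ after $O((\chi^4+\log(1/\varepsilon))^3)$ iterations.*
2. *With $N_j=\lceil\log_2j\rceil$, there are $c_1$ and $j_0$, depending only on $A,C,Q$, such that*
$$\operatorname{Res}(w^t)\le c_1R\,2^{-\sqrt{t/\lceil\log_2t\rceil}}\qquad\text{for }t=t_j,\ j\ge j_0.$$

*Proof.* In the first case, (4.1) holds for $j\ge4s^8\chi^2$. By (4.11), $J=O(\chi^4+\log(1/\varepsilon))$ sweeps suffice, and $t_J=O(J^3)$. In the second case, $N_j\ge s^4K$ for all large $j$, and $j\le t_j\le j^2\lceil\log_2j\rceil$. ∎

## 6. Optimality of the Root-Exponential Order

Consider first (1.2) without sign constraints and with $b=0$. A *linear splitting method* starts from the zero vector. At each step it chooses a block $i$, a number $\sigma>0$ and a linear combination $y$ of earlier vectors, and computes
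$$\operatorname*{argmin}_x\Big\{\theta_i(x)+\frac\sigma2\|x-y\|^2\Big\}.$$
Its outputs $x_1,\dots,x_m,\lambda$ are linear combinations of the computed vectors. All choices may depend on the problem in any way.

This class contains Jacobian and Gauss–Seidel decompositions with adaptive scalar parameters, averaging, momentum and restarts. In this section, $\operatorname{Res}$ and $R$ are defined with $H=I$. For $\rho_i=m$, this changes them by a factor of at most $\sqrt{m+1}$.

**Theorem 6.1.** *For every $m\ge2$ and $t\ge1$, there is such a problem, with $l=(t+1)^2$ and coordinatewise separable convex quadratic costs, for which the following holds. Every output $w$ of a linear splitting method that has solved at most $t$ subproblems of the first block satisfies*
$$\operatorname{Res}(w)>e^{-7\sqrt t}R.$$

*Proof.* Identify $\mathbb R^l$ with the square matrices of order $t+1$, equipped with the Frobenius norm. Put
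$$\tau=\pi/\sqrt t,\qquad E=\operatorname{diag}(e^{-h\tau})_{h=0}^t,\qquad f=\big(\sqrt{2e^{-h\tau}}\big)_{h=0}^t,$$
$$\theta_1(X)=\tfrac12\langle X,EX\rangle-\langle ff^T,X\rangle,\qquad\theta_i(X)=\tfrac{m-1}2\langle X,XE\rangle\quad(i\ge2).$$
The unique KKT point satisfies
$$EX_1^*+X_1^*E=ff^T,\qquad X_i^*=-\frac{X_1^*}{m-1}\quad(i\ge2),\qquad\lambda^*=-X_1^*E.$$
Thus $(X_1^*)_{hk}=\operatorname{sech}((h-k)\tau/2)$, and $R\le\sqrt3(t+1)$.

By Poisson summation, the symbol of this Toeplitz matrix satisfies, for $|\phi|\le\pi$,
$$\sum_{k\in\mathbb Z}\operatorname{sech}(k\tau/2)e^{\mathrm ik\phi}=\frac{2\pi}\tau\sum_{k\in\mathbb Z}\operatorname{sech}\frac{\pi(\phi+2\pi k)}\tau\ge\frac{2\pi}\tau e^{-\pi^2/\tau}.$$
Hence $\lambda_{\min}(X_1^*)\ge2\sqrt t\,e^{-\pi\sqrt t}$.

A subproblem of the first block maps $Y$ to $(E+\sigma I)^{-1}(\sigma Y+ff^T)$. Those of the other blocks multiply $Y$ on the right by a matrix. By induction, after $k$ subproblems of the first block, all columns of all computed matrices lie in
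$$\Big\{\prod_{h=1}^k(E+\sigma_hI)^{-1}\,\Phi(E)f\ :\ \Phi\text{ a polynomial of degree less than }k\Big\}.$$
The output $X_1$ therefore has rank at most $t$, so
$$\|X_1-X_1^*\|\ge2\sqrt t\,e^{-\pi\sqrt t}.$$

For any point $w'$ with residual $v=(p_1,\dots,p_m,q)$, direct substitution gives
$$p_1-\frac1{m-1}\sum_{i\ge2}p_i+qE=E(X_1'-X_1^*)+(X_1'-X_1^*)E.$$
Consequently, $\sqrt3\|v\|\ge2e^{-\pi\sqrt t}\|X_1'-X_1^*\|$. The triangle inequality now yields
$$\operatorname{Res}(w)\ge\frac2{\sqrt3}e^{-\pi\sqrt t}\|X_1-X_1^*\|\ge\frac{4\sqrt t}{3(t+1)}e^{-2\pi\sqrt t}R>e^{-7\sqrt t}R.\qquad∎$$

**Corollary 6.2.** *Fix $m\ge2$, $t\ge1$ and any prescribed sequences of parameters $\beta>0$, $r_i>0$, $\gamma>0$ and $\mu\in(0,1)$ in (1.3), or take $\mu\equiv0$. There are an instance of (1.2), with its sign constraints, and a positive starting point such that $\operatorname{Res}(w^t)>e^{-7\sqrt t}R$.*

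*Proof.* Translate every primal coordinate of the preceding problem and of its starting point by $\eta$, and adjust $b$. On bounded sets of displacements, $\nabla_1d_\mu(\eta\mathbf 1+y',\eta\mathbf 1+y)$ tends uniformly to $(1+\mu)(y'-y)$ as $\eta\to\infty$. By strong convexity of the subproblems and induction, the displacements of the first $t$ iterates tend to the iterates of a linear splitting method. For large $\eta$, the sign constraints are inactive at all points within a fixed distance of these iterates or of the solution. The strict inequality of Theorem 6.1 therefore persists. ∎

## 7. Conclusions

For sums of univariate convex functions, a prescribed penalty sequence makes the ALM with full Jacobian decomposition converge root-exponentially at the ends of its sweeps, uniformly over the costs and the right-hand side. For allocation problems with a fixed number of activities and arbitrarily many resources, Theorem 5.2 and Corollary 6.2 show that the best worst-case residual attainable by (1.3) with prescribed parameters within $t$ iterations is $\exp(-\Theta(\sqrt t))$.

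The results have several limits. They count iterations, not bit operations, and the absolute constants have not been optimized or tested numerically. The optimal order $\log^2(1/\varepsilon)$ comes with a constant $K$ that may be much larger than $\chi^2$. We do not know whether $O(\chi^2\log^2(1/\varepsilon))$ iterations always suffice, or whether the LQP weight can be kept constant.

## References

[1] D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 201:133–184, 2023.

[2] A. Auslender, M. Teboulle, and S. Ben-Tiba. A logarithmic-quadratic proximal method for variational inequalities. *Comput. Optim. Appl.*, 12:31–40, 1999.

[3] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38:1227–1248, 2017.

[4] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139:165–170, 1990.

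[5] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.

[6] R. Cole, C. Hertrich, Y. Tao, and L. A. Végh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959, version of March 2024.

[7] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, pages 115–163. Springer, 2017.

[8] D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman-Rachford and ADMM under regularity assumptions. *Math. Oper. Res.*, 42:783–805, 2017.

[9] W. Deng, M. J. Lai, Z. Peng, and W. Yin. Parallel multi-block ADMM with $o(1/k)$ convergence. *J. Sci. Comput.*, 71:712–736, 2017.

[10] B. S. He, H. K. Xu, and X. M. Yuan. On the proximal Jacobian decomposition of ALM for multiple-block separable convex minimization problems and its relationship to ADMM. *J. Sci. Comput.*, 66:1204–1217, 2016.

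[11] B. S. He, H. Yang, and S. L. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.*, 106:337–356, 2000.

[12] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 37:843–862, 1990.

[13] M. Hong and Z. Q. Luo. On the linear convergence of the alternating direction method of multipliers. *Math. Program.*, 162:165–199, 2017.

[14] M. Li and X. M. Yuan. The augmented Lagrangian method with full Jacobian decomposition and logarithmic-quadratic proximal regularization for multiple-block separable convex programming. *SMAI J. Comput. Math.*, 4:81–120, 2018.

[15] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 185:1–35, 2021.

[16] D. W. Peaceman and H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. *J. Soc. Indust. Appl. Math.*, 3:28–41, 1955.

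[17] R. T. Rockafellar. *Network Flows and Monotropic Optimization*. Wiley, New York, 1984.

[18] Q. Tran-Dinh and Y. Zhu. Augmented Lagrangian-based decomposition methods with non-ergodic optimal rates. arXiv:1806.05280, 2018.

[19] A. Vladimirov, L. Elsner, and W.-J. Beyn. Stability and paracontractivity of discrete linear inclusions. *Linear Algebra Appl.*, 312:125–134, 2000.

[20] E. L. Wachspress. Optimum alternating-direction-implicit iteration parameters for a model problem. *J. Soc. Indust. Appl. Math.*, 10:339–350, 1962.

[21] X. M. Yuan, S. Zeng, and J. Zhang. Discerning the linear convergence of ADMM for structured convex optimization through the lens of variational analysis. *J. Mach. Learn. Res.*, 21:1–75, 2020.
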